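# On the Number of Auxiliary Random Variables in Existential Information Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existential information predicate (EIP) asserts that there are auxiliary random variables whose joint entropies with some given random variables satisfy a system of linear inequalities. We ask how far an exact simplification can reduce the number of auxiliaries. For finite alphabets without cardinality bounds, we give for every $l\ge1$ an explicit EIP with $l$ auxiliaries that is not equivalent to any EIP with $l-1$ auxiliaries. This remains true if arbitrary nonlinear conditions on the entropies are allowed. The proof rests on Ax's transcendence theorem. It also shows that no EIP with finite auxiliaries expresses that an input distribution achieves capacity. For countable alphabets with finite entropy, and real coefficients, the answer is the opposite: every EIP on $n\ge1$ random variables is equivalent to one with $O(n)$ auxiliaries.

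## I. Introduction

Most rate regions in network information theory are written using auxiliary random variables. Li [1] formalized such regions as existential information predicates, and gave algorithms that remove auxiliaries while preserving the predicate. When these algorithms stop, it is not known whether some other argument could remove more. In the negative direction, [1] observes that the single auxiliary in

$$\exists U:\ H(U|X)=0\ \wedge\ H(U)=H(X)/2$$

cannot be eliminated.

This suggests a question. For a fixed number of given random variables, does each additional auxiliary allow new predicates to be expressed, or is some fixed number always enough? A competing formula may have any number of inequalities, and its auxiliaries may be arbitrarily large and unrelated to the original ones. A lower bound has to exclude all such formulas.

We show that the answer depends on the alphabets. If all alphabets are finite, then

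$$P_l(X):\qquad \exists U^l:\ H(U^l|X)=0\ \wedge \bigwedge_{\mathcal S\subseteq[l]} H(X|U_{\mathcal S})=2^{-|\mathcal S|}H(X) \tag{1}$$

needs exactly $l$ auxiliaries (Theorem 6). The same method shows that two familiar conditions cannot be expressed with any number of finite auxiliaries (Theorems 8 and 9). If countable alphabets with finite entropy are allowed, then $O(n)$ auxiliaries and real coefficients suffice for every EIP on $n\ge1$ variables (Theorem 10). All these results concern exact equivalence, with no closure taken.

Section II gives the definitions. Section III studies critical points of linear combinations of entropies, and Section IV derives a general lower bound from them. This bound is applied to (1) in Section V, and to two coding problems in Section VI. Section VII treats countable alphabets, with the constructions deferred to the Appendix.

### A. Related Works

Körner [2] raised the problem of what should count as a single-letter formula. Agarwal [3] used uncomputability to exclude certain formulas with fixed auxiliary alphabets. Li [4] classified formulas by quantifier alternation. Salek and Smith [5] showed that one block of existential quantifiers over countable variables describes the broadcast channel capacity region. We count the variables within one such block.

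Thakor, Chan and Grant [6] determine a single distribution from the entropies of auxiliaries whose number depends on its alphabet. In our problem, one formula must work for all distributions. The closest result to Theorem 10 that we know is by Chen [7]. He realizes all cones of a given dimension generated by computably enumerable sets of rational vectors as linear images of one almost-entropic cone. That result concerns limits of entropic vectors, and does not prescribe the distribution of any variable.

Several tools are borrowed. The use of Ax's theorem [8] to control degenerate intersections is familiar from the work of Zilber [9]. The Appendix follows the practice in [4], [10] of assembling predicates from small constraints. It uses the AND/OR distribution from the study of the Ingleton inequality (see [11]) and the incompatibility of the Fano and non-Fano matroids [12], [13]. Selecting a parameter by a tangent to a strictly convex curve also appears in [7].

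### Notations

We write $\mathbb N=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$, $X^n=(X_1,\ldots,X_n)$ and $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$. The vector of the $2^n-1$ joint entropies of $X^n$, in bits, is $\mathbf h(X^n)$. The binary entropy function is $H_b$. We write $X\cong Y$ if each is a function of the other. A *CI statement* has the form $I(X;Y|Z)=0$, which includes functional dependence. Manifolds are real analytic.

## II. Existential Information Predicates

An EIP on $X^n$ with $l$ auxiliaries [1] is a predicate

$$\exists U^l:\ \mathbf A\mathbf h(X^n,U^l)\succeq0,$$

where $\mathbf A$ is a real matrix and the quantifier ranges over conditional distributions $p_{U^l|X^n}$. Two predicates are *equivalent* if they hold for the same distributions of $X^n$. Until Section VII, all random variables have finite alphabets of arbitrary size.

Our lower bounds apply to a larger class of formulas.

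**Definition 1.** An *$s$-term description* of a predicate on $X^n$ is an equivalent predicate

$$\exists V^k:\ \Phi(X^n,V^k)\ \wedge\ (g_1,\ldots,g_s)\in\mathcal C. \tag{2}$$

Here $k$ is arbitrary, $\Phi$ is a conjunction of CI statements, and $\mathcal C\subseteq\mathbb R^s$ is an arbitrary set. The $g_i$ are linear functionals of $\mathbf h(X^n,V^k)$, with $g_1=H(X^n)$. A distribution of $(X^n,V^k)$ satisfying the conditions in (2) is a *witness*.

An EIP with $k$ auxiliaries has a $(2^{n+k}-1)$-term description. This remains true if we add constants, disjunctions, nonlinear conditions on the entropies, or quantified real variables, since these only change $\mathcal C$.

## III. Critical Points of Entropy Forms

Fixing $s$ entropy terms should impose at most $s$ conditions on a distribution. This fails at critical points: the one equation $I(X;Y)=0$ imposes many conditions. In that example the conditions are polynomial. We show that degeneracy can always be absorbed into polynomial conditions, at a bounded loss of dimension.

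Let $\mathcal Q$ be the intersection of an affine subspace with the open positive orthant of a Euclidean space. An *entropy form* on $\mathcal Q$ is a function

$$F=\sum_i c_i\,y_i\ln y_i,$$

where the $y_i$ are finitely many linear forms that are positive on $\mathcal Q$, and $\sum_i c_iy_i$ is constant on $\mathcal Q$. Linear combinations of joint entropies are entropy forms. In the affine coordinates of $\mathcal Q$,

$$dF=\sum_i c_i\ln y_i\,dy_i,\qquad \operatorname{Hess}F=\sum_i c_i\,dy_i\,d\ln y_i. \tag{3}$$

We use the following case of [8, Theorem 3].

**Theorem 2 (Ax).** *Let $u_1,\ldots,u_r$ be analytic functions on a connected manifold that are linearly independent over $\mathbb Q$ modulo constants. The transcendence degree of $\mathbb R(u_1,\ldots,u_r,e^{u_1},\ldots,e^{u_r})$ over $\mathbb R$ is at least $r$ plus the generic rank of $(du_1,\ldots,du_r)$.*

Call $(N,Z)$ a *dense pair* if $N\subseteq Z\subseteq\mathcal Q$ are connected submanifolds, $Z$ is semialgebraic, and every real polynomial vanishing on $N$ vanishes on $Z$. By analytic continuation, this property survives shrinking $N$ and $Z$ around a point of $N$. A semialgebraic set has the same dimension as its Zariski closure, and is locally a manifold outside a semialgebraic subset of smaller dimension [14]. This has two consequences.

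- In a dense pair, $N$ is not contained in a semialgebraic subset of $Z$ of smaller dimension. We can therefore shrink the pair to avoid any such subset.
- If a connected manifold $N$ lies in a semialgebraic set $\Sigma\subseteq\mathcal Q$, then an open piece of $N$ forms a dense pair with some $Z\subseteq\Sigma$. To obtain $Z$, take a semialgebraic set of least dimension between $N$ and $\Sigma$, and shrink it around a point of $N$ where it is a manifold of that dimension.

**Proposition 3.** *Let $(N,Z)$ be a dense pair and $F$ an entropy form. If every point of $N$ is a critical point of $F|_Z$, then $F$ is constant on $Z$, and $\operatorname{Hess}F$ vanishes on all vectors tangent to $Z$.*

*Proof.* Include the coordinate functions among the $y_i$, with coefficient zero. A rational linear relation among the $\ln y_i$ modulo constants is a polynomial identity among the $y_i$. Hence it holds on $N$ if and only if it holds on $Z$.

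Number the forms so that $\ln y_1,\ldots,\ln y_r$ are a $\mathbb Q$-basis modulo constants. On $Z$, write $\ln y_i=\kappa_i+\sum_{j\le r}a_{ij}\ln y_j$. Define the linear forms

$$b_0=\sum_i c_i\kappa_iy_i,\qquad b_j=\sum_i c_ia_{ij}y_i\quad(j\in[r]).$$

On the tangent spaces of $Z$, (3) becomes

$$dF=db_0+\sum_{j=1}^r\ln y_j\,db_j,\qquad \operatorname{Hess}F=\sum_{j=1}^r db_j\,d\ln y_j. \tag{4}$$

It suffices to show that $b_0,\ldots,b_r$ are constant on an open piece of $Z$.

Shrink the pair so that $(db_1,\ldots,db_r)$ and $(db_0,\ldots,db_r)$ have constant ranks on $Z$. By (4), the two ranks agree on $N$, and hence on $Z$. Call their value $e$. After renumbering and shrinking, $b=(b_1,\ldots,b_e)$ is part of a coordinate system on $Z$, and $b_0,\ldots,b_r$ are functions of $b$. By (4), so is $F$. The critical set of $F|_Z$ is therefore a union of fibers of $b$.

Shrink again so that $b|_N$ has constant rank $\rho$. Locally, the fibers of $b$ meeting $N$ form a connected manifold $N'\supseteq N$ of dimension $\dim Z-e+\rho$. All its points are critical, so on $N'$ we have

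$$\ln y_j=-\frac{\partial b_0}{\partial b_j}-\sum_{i=e+1}^r\frac{\partial b_i}{\partial b_j}\ln y_i\qquad(j\in[e]).$$

The $y_i$ and these partial derivatives are semialgebraic functions on $Z$. Their restrictions to $N'$ thus generate a field of transcendence degree at most $\dim Z$. Consequently $y_1,\ldots,y_r,\ln y_1,\ldots,\ln y_r$ have transcendence degree at most $\dim Z+r-e$ on $N'$.

The functions $\ln y_1,\ldots,\ln y_r$ are independent modulo constants on $N'$, since it contains $N$. Their differentials have rank $\dim N'$, since we included the coordinates. Theorem 2 gives

$$\dim Z+r-e\ \ge\ r+(\dim Z-e+\rho).$$

Thus $\rho=0$, and $b$ is constant on $N$. As $b$ is linear and the pair is dense, $b$ is constant on $Z$. Hence $e=0$. ∎

**Proposition 4.** *Let $F_1,\ldots,F_t$ be entropy forms, and let $N\subseteq\mathcal Q$ be a connected manifold. There is a dense pair $(N',Z)$ with $N'\subseteq N$ and $\dim N'\ge\dim N-t^2$, such that every linear combination $F$ of the $F_i$ satisfies one of the following:*

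1. *$F$ is constant on $Z$, and $\operatorname{Hess}F$ vanishes on vectors tangent to $Z$;*
2. *$F|_Z$ has no critical point.*

*Proof.* Pass to a dense pair $(N,Z)$. Write $F_\lambda=\sum_i\lambda_iF_i$. Let $L$ be the space of $\lambda$ for which $F_\lambda$ is constant on $Z$. Let $L_z\supseteq L$ be the space of $\lambda$ for which $z$ is a critical point of $F_\lambda|_Z$.

If $L_z=L$ for some $z\in N$, then the same holds near $z$ in $Z$. Shrinking the pair and applying Proposition 3 to each $\lambda\in L$ finishes the proof.

Otherwise, shrink $N$ so that $\dim L_z$ is constant on it, and choose a nowhere zero analytic map $\lambda(z)\in L_z\cap L^\perp$. Near a point where this map has constant rank, its level set $N_1=\{\lambda=\lambda_0\}$ is a manifold of codimension at most $t$ in $N$. Form a dense pair $(N_1,Z_1)$ with $Z_1\subseteq Z$. By Proposition 3, $F_{\lambda_0}$ is constant on $Z_1$. Replacing $(N,Z)$ by $(N_1,Z_1)$ therefore enlarges $L$, which can happen at most $t$ times. ∎

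The loss $t^2$ does not depend on $\dim\mathcal Q$. This is why we will not need cardinality bounds.

## IV. Lower Bound for Testing Equal Entropies

Fix $m\ge2$ and $d=6m^2$. Let $\Delta$ be the set of positive probability vectors on $\{0,\ldots,d-1\}$, and let

$$M=\{p=(p_1,\ldots,p_m)\in\Delta^m:\ H(p_1)=\cdots=H(p_m)<\log d\}.$$

The uniform distribution is the only critical point of $H$ on $\Delta$, so $M$ is a manifold of codimension $m-1$. It is also connected. Indeed, we can move all $p_T$ radially towards the uniform distribution while keeping their entropies equal, and near that distribution the level sets of $H$ are spheres of dimension $d-2$.

Call a family $(\mu_p)_{p\in\Delta^m}$ of distributions of $X^n$ on a fixed finite alphabet *admissible* if:

- $\mu_p$ is polynomial in $p$;
- $p=\pi(\mu_p)$ for a linear map $\pi$ with nonnegative coefficients;
- under $\mu_p$, we have $H(X^n)=a\sum_TH(p_T)+a'$ for constants $a>0$ and $a'$.

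**Proposition 5.** *Let $(\mu_p)$ be admissible, and let $O\subseteq\Delta^m$ be an open set meeting $M$. Suppose that, for $p\in O$, a predicate holds at $\mu_p$ if and only if $p\in M$. Then every $s$-term description of this predicate has $s\ge m$.*

*Proof.* Suppose $s<m$. We may take the auxiliaries to be $\mathbb N$-valued, so that a witness has one of countably many supports. Extend $\pi$ to distributions $q$ of $(X^n,V^k)$ by taking the marginal first. For each support, let $\mathcal Q$ consist of the $q$ with that support and with $\pi(q)\in\Delta^m$. The CI statements $\Phi$ are polynomial equations in $q$. So is the condition that the marginal of $q$ is $\mu_{\pi(q)}$. Let $\Sigma\subseteq\mathcal Q$ be the set where all these equations hold, and write $g=(g_1,\ldots,g_s)$.

The set $\Sigma\cap\pi^{-1}(M\cap O)$ is locally defined by analytic equations. It is therefore a countable union of manifolds on each of which $\pi$ and $g$ have constant rank [15]. Over all supports, the pieces on which $\pi$ has rank less than $\dim M$ have images of total measure zero in $M$. Choose $p\in M\cap O$ outside these images, and a witness $q_0$ for $\mu_p$.

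On a piece containing $q_0$, the map $\pi$ has rank $\dim M$, and the level set $\{g=g(q_0)\}$ has codimension at most $s$. This level set contains a manifold $N$ of dimension $\dim M-s$ on which $\pi$ is an immersion.

Let $f_T(q)$ be the entropy of the $T$-th component of $\pi(q)$. Apply Proposition 4 to $N$ and the forms $g_1,\ldots,g_s,f_1,\ldots,f_m$. We obtain a dense pair $(N',Z)$ with

$$\dim N'\ \ge\ m(d-1)-2m-4m^2\ >\ (m-1)(d-1). \tag{5}$$

By density, $Z\subseteq\Sigma$. After shrinking, $\pi(Z)\subseteq O$.

We claim that $f=(f_1,\ldots,f_m)$ has rank $m$ everywhere on $Z$. Consider $F=\sum_T\lambda_Tf_T$ with some $\lambda_T\ne0$. By (5), some tangent vector of $N'$ has a nonzero image $v$ under $\pi$ that is supported on the $T$-th factor of $\Delta^m$. On this tangent vector,

$$\operatorname{Hess}F=-\frac{\lambda_T}{\ln2}\sum_w\frac{v(w)^2}{p_T(w)}\ne0.$$

By Proposition 4, $F|_Z$ has no critical point. This proves the claim.

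Proposition 4 also shows that $g$ has constant rank on $Z$. Hence $Z_0=\{q\in Z:g(q)=g(q_0)\}$ is a nonempty manifold of codimension at most $s$ in $Z$. Every point of $Z_0$ is a witness, so $f_1=\cdots=f_m$ on $Z_0$. Since $g_1=a\sum_Tf_T+a'$ is constant there, so is $f$. By the claim, $Z_0$ has codimension at least $m$, a contradiction. ∎

## V. Strictness of the Hierarchy

**Theorem 6.** *Let $l\ge1$. Over finite alphabets, every $s$-term description of the predicate $P_l$ in (1) has $s\ge2^l$. In particular, $P_l$ is not equivalent to any EIP with fewer than $l$ auxiliaries.*

*Proof.* The second statement follows from the first, because $X$ and $l-1$ auxiliaries have only $2^l-1$ joint entropies.

Let $m=2^l$, and index the factors of $\Delta^m$ by subsets $T\subseteq[l]$. Let $X=(W_T)_T$ have independent components $W_T\sim p_T$. This family is admissible. If $p\in M$, then $U_j=(W_T)_{T\ni j}$ satisfies (1), since exactly $2^{l-|\mathcal S|}$ sets $T$ are disjoint from $\mathcal S$. By Proposition 5, it remains to find a point of $M$ near which $P_l$ holds only on $M$.

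Up to relabeling, there are finitely many tuples $U^l$ of functions of $X$. For each, let $E\subseteq\Delta^m$ be the set where it satisfies (1). It suffices to show that $E$ is locally contained in $M$ around each point of a dense open subset of $M$. If $M\not\subseteq E$, this holds because $E$ is closed and, by analyticity and connectedness, nowhere dense in $M$.

Assume now that $M\subseteq E$. Choose nonzero letters $y_T$, and let $x_T$ be the word with $y_T$ in position $T$ and zeros elsewhere. Define

$$\sigma(T)=\{j\in[l]:\ U_j(x_T)\ne U_j(0)\}.$$

Let each $W_T$ equal $y_T$ with probability $\epsilon$, and $0$ otherwise. This distribution is in the closure of $M$, so $U^l$ satisfies (1). As $\epsilon\to0$,

$$H(X|U_{\mathcal S})=|\{T:\sigma(T)\cap\mathcal S=\emptyset\}|\;\epsilon\log(1/\epsilon)+O(\epsilon).$$

The cardinality here must therefore be $2^{l-|\mathcal S|}$ for every $\mathcal S$. By inclusion-exclusion, $\sigma$ is a permutation of the subsets of $[l]$. Changing one letter $y_T$ can change only the value $\sigma(T)$, and a permutation is determined by all but one of its values. Hence $\sigma$ does not depend on the letters.

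Next let $W_T$ be $0$ with probability $1-\epsilon_T$, and otherwise uniform on the nonzero letters. At the point of $M$ where all $\epsilon_T=\epsilon$, we have

$$\frac{\partial H(X|U_{\mathcal S})}{\partial\epsilon_T}=\mathbf 1\{\sigma(T)\cap\mathcal S=\emptyset\}\log(1/\epsilon)+O(1).$$

To check this, differentiate $H(X)$ and $H(U_{\mathcal S})$ termwise. A value whose preimage has least Hamming weight $w$ has probability $\Theta(\epsilon^w)$, and only values with $w=1$ contribute an unbounded term.

Up to the order of its columns, the matrix of indicators is the $l$-th Kronecker power of $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, which is invertible. So the $m$ functions $H(X|U_{\mathcal S})$ on $\Delta^m$ have independent differentials at some point of $M$, and hence on a dense open subset of $M$. Near such a point, the $m-1$ nontrivial equations in (1) make $E$ a manifold of codimension $m-1$. Since it contains $M$, it coincides with $M$ locally. ∎

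**Remark 7.** The hierarchy is strict for every fixed $n\ge1$: regard $P_l(X_1)$ as a predicate on $X^n$, and make $X_2,\ldots,X_n$ constant in any competing formula. There is also a version with a rate. Put $\delta_{\mathcal S}=H(X|U_{\mathcal S})-2^{-|\mathcal S|}H(X)$. The region

$$\exists U^l:\ H(U^l|X)=0\ \wedge\ \bigwedge_{\mathcal S}\delta_{\mathcal S}\ge0\ \wedge\ R\ge\sum_{\mathcal S}\delta_{\mathcal S}$$

is a half-line in $R$ for every $X$. It reduces to $P_l$ at $R=0$, so it also needs $l$ finite auxiliaries.

## VI. Examples Without Any Finite-Alphabet Description

### A. Capacity-Achieving Inputs

Let $C(X,Y)$ be the capacity of the channel $p_{Y|X}$, with inputs restricted to the support of $X$.

**Theorem 8.** *Over finite alphabets, the predicate $I(X;Y)=C(X,Y)$ has no $s$-term description for any $s$. In particular, it is not an EIP.*

*Proof.* Fix $m\ge2$. Let $X=(T,A)$ be uniform on $[m]\times\mathbb Z_d$, and let $Y=A+W$, where $W\sim p_T$ given $X$. This family is admissible, and

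$$I(X;Y)=\log d-\frac1m\sum_TH(p_T),\qquad C(X,Y)=\log d-\min_TH(p_T).$$

The two are equal exactly when all $H(p_T)$ agree. Proposition 5 gives $s\ge m$, and $m$ is arbitrary. ∎

Capacity is a minimum, namely $\min_Q\max_xD(p_{Y|X=x}\|Q)$. Nevertheless, it cannot be written as an attained minimum

$$\min\{\mathbf b^T\mathbf h(X,Y,V^k):\ \mathbf B\mathbf h(X,Y,V^k)\succeq0\}$$

over finite auxiliaries, with $k,\mathbf b,\mathbf B$ independent of the channel. Otherwise, requiring the objective to be at most $I(X;Y)$ would contradict Theorem 8.

### B. Compound Sources

Lossless compression of a memoryless source $p_{X|T=t}$, whose state $t$ is fixed but unknown, has the rate region $R\ge\max_tH(X|T=t)$.

**Theorem 9.** *Over finite alphabets, this region is not an EIP on $T$, $X$ and the real variable $R$.*

*Proof.* Substituting $R=H(X|T)$ into such an EIP would give an $s$-term description of the predicate that all $H(X|T=t)$ agree. Take $T$ uniform on $[m]$, and $X\sim p_T$ given $T$. Proposition 5 gives $s\ge m$ for every $m\ge2$. ∎

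## VII. Collapse over Countable Alphabets

From now on, random variables are discrete with finite entropy, and may have infinite support.

**Theorem 10.** *There is an absolute constant $c$ such that, over countable alphabets with finite entropy, every EIP on $X^n$, $n\ge1$, is equivalent to an EIP with real coefficients and at most $cn$ auxiliaries.*

The construction would be easier if we could require a variable $B$ to be one fair bit. Homogeneous inequalities cannot do so, because they are preserved by independent products. We therefore use constraints that pass from a product to its factors.

We say that $Y^r$ is the *product* of finitely many independent sequences $(Y_{1,i},\ldots,Y_{r,i})$, called *blocks*, if $Y_j\cong(Y_{j,i})_i$ for every $j$.

**Definition 11.** A *tight system* on $(B,Y^r)$ is a finite list $\phi_1,\phi_2,\ldots$ of linear functionals of $\mathbf h(B,Y^r)$ such that, whenever $B$ is a fair bit or a constant,

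$$\phi_1=\cdots=\phi_{t-1}=0\ \Longrightarrow\ \phi_t\ge0\qquad\text{for every }t.$$

A *solution* is a distribution in which $B$ is a fair bit or a constant, and all $\phi_t$ vanish.

**Proposition 12.** *There is an EIP on $(B,Y^r)$ with $O(r+1)$ auxiliaries that holds whenever $B$ is a fair bit. It implies that $(B,Y^r)$ is a product of blocks, in each of which $B$ is a fair bit or a constant.*

**Proposition 13.** *For every EIP $P$ on $X^n$, $n\ge1$, there is a tight system on $B$, $X^n$ and $O(n)$ further variables with the following properties. The distributions of $X^n$ in its solutions with $B$ fair are exactly those satisfying $P$. In its solutions with $B$ constant, $X^n$ is constant.*

These are proved in Appendices A and B.

*Proof of Theorem 10.* Take the equations $\phi_t=0$ of Proposition 13, and apply the EIP of Proposition 12 to all their variables. Quantify every variable except $X^n$ existentially. The resulting EIP holds whenever $P$ does.

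Conversely, suppose it holds. Each $\phi_t$ is the sum of its values on the blocks. By induction on $t$, these values are nonnegative, and hence zero. Thus every block is a solution, and $X^n$ is a product of sequences satisfying $P$. Since entropic vectors add under products, $X^n$ satisfies $P$. ∎

**Remark 14.** We have not optimized $c$, and the new coefficients can be irrational even if the original ones are integers. Theorem 10 shows that finiteness is necessary in Theorem 6. For $l>c$, the predicate $P_l$ can be written with $c$ auxiliaries, but some finite $X$ then needs an auxiliary with infinite support.

## Appendix

Write $\mathrm{TRIPLE}(S_1,S_2,S_3)$ for the CI statements that the three variables are pairwise independent and that each is a function of the other two. These force all three to be uniform with the same finite cardinality [16], since $p(s_1)p(s_2)=p(s_1)p(s_3)=p(s_2)p(s_3)$ on the support.

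### A. Proof of Proposition 12

**1) Producing blocks.** A *splitting* of $W=(W_1,\ldots,W_r)$ is a pair of independent variables $(Z,Z')$, called its *sides*, with $W\cong(Z,Z')$. A variable $Y$ is *compatible* with it if $Y\cong(Y',Y'')$ for a function $Y'$ of $Z$ and a function $Y''$ of $Z'$. In that case $Y'$ and $Y''$ are the Gács–Körner common parts of $Y$ with $Z$ and with $Z'$. Common parts of independent products are computed factorwise, so compatibility is preserved by taking joint variables and common parts.

For $v\in\mathbb F_2^2$, put $\chi(v)=(v_1,v_2,v_1+v_2)$. The EIP $\mathrm{FAM}(S_1,W,C,D)$ has auxiliaries $S_2$, $S_3$, $W_j^v$ and $Z_{a,e}$, where $a\in[3]$ and $e\in\mathbb F_2$. Writing $S=(S_1,S_2,S_3)$ and $W^v=(W_j^v)_j$, its conditions are:

- $\mathrm{TRIPLE}(S_1,S_2,S_3)$ and $I(S;W)=0$;
- given $S$, the four $W^v$ are independent, $W_j\cong(W_j^v)_v$, and $Z_{a,e}\cong(W^v)_{\chi_a(v)=e}$;
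- given $S$, we have $C\cong(W_1^v)_{v_1=1}$ and $D\cong(W_1^v)_{v_1=0}$;
- $H(Z_{a,e}|S_a,W)=0$ and $H(C,D|S_1,W_1)=0$.

Suppose these hold. For each value $t$ of $S_a$, the pair $(Z_{a,0},Z_{a,1})$ defines a splitting $\alpha_{a,t}$ of $W$, with which every $W_j$ is compatible. For $a\ne a'$, every pair of values of $S_a,S_{a'}$ occurs. Hence the sides of each $\alpha_{a',t'}$ are compatible with each $\alpha_{a,t}$.

Fix a value $s$ of $S$. A side of $\alpha_{1,s_1}$ consists of two pieces $W^v$. Each piece is the common part of a side of $\alpha_{2,s_2}$ and a side of $\alpha_{3,s_3}$. So the sides of $\alpha_{1,s_1}$ are also compatible with every $\alpha_{1,t}$.

We can therefore split $W$ successively by the finitely many $\alpha_{1,t}$. All intermediate factors, and their common parts with each $W_j$, remain compatible with these splittings. This expresses $W$ as a product of blocks. Given $S_1$, the variable $C$ is equivalent to some of the factors of $W_1$, and $D$ to the others.

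**2) The predicate.** Let $\gamma=2H_b(1/4)-3/2>0$ be the mutual information between the AND and the OR of two independent fair bits. The required EIP is

$$\exists A,C,D:\ \mathrm{FAM}(A,(B,Y^r),C,D)\ \wedge\ \mathrm{FAM}(B,A,C,D)\ \wedge\ I(C;D)=\gamma H(B).$$

If $B$ is a fair bit, take an independent fair bit $A$, and let $C,D$ be the AND and OR of $A,B$. In each FAM, take a fresh fair bit $S_2$ and $S_3=S_1\oplus S_2$. Let $W^v=W$ for $v=(S_1,S_2)$, and let the other pieces be constant. All conditions then hold.

**3) The factors of $B$ are bits.** Conversely, suppose the EIP holds. Step 1 gives independent uniform factors $A=(A_i)$ and $B=(B_j)$, from which we omit the constant ones. Join two values of $(A,B)$ by an edge if they differ in one coordinate. Exactly one of $C,D$ changes along an edge, and we color the edge by that variable. The color of direction $j$ depends only on the value $a$ of $A$. The color of direction $i$ depends only on the value $b$ of $B$.

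Consider a rectangle with directions $i$ and $j$. Neither variable can change on exactly one of its edges. So the two $i$-edges have different colors if and only if the two $j$-edges do. The first condition depends only on the two values of $B$, and the second only on the two values of $A$. Whether they hold thus depends only on $(i,j)$. If they do, call $i,j$ *linked*. Linked coordinates are binary, since there are only two colors.

Suppose $i$ is linked to both $j$ and $j'$. We claim that $j,j'$ always have opposite colors. Otherwise they both have color $D$ at some $a$, and both have color $C$ at the point $a'$ obtained by flipping $i$. Choose $b$ at which $i$ has color $D$, and flip $j,j'$ to get $b'$. Then

$$C(a',b)=C(a,b)=C(a,b')=C(a',b').$$

This is impossible, since $C$ determines $B_j$ given $A=a'$. The symmetric claim holds as well. Hence a component of the graph of links is an isolated coordinate, a single link, or a complete bipartite graph with exactly two coordinates on one side.

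Let $C^*$ be the connected component of $(A,B)$ under edges of color $D$, and define $D^*$ symmetrically. Then $I(C;D)\le I(C^*;D^*)$. The right side is a sum over the components of the graph of links, because colors in one component depend only on its own coordinates. An isolated coordinate contributes $0$, and a single link contributes $\gamma$.

In the remaining case, say the two coordinates are $j,j'$. Given $a$, the pair $(C^*,D^*)$ of this component is a pair of independent fair bits. Each value of $C^*$ occupies an edge in direction $j$ or $j'$. Any linked $i$ has color $D$ at one end of that edge, so the same value also occurs after flipping $i$. The same applies to $D^*$. The distribution of $(C^*,D^*)$ is therefore the same for all $a$, and the contribution is $0$.

Thus $I(C;D)$ is at most $\gamma$ times the number of binary $B_j$. The equation $I(C;D)=\gamma H(B)$ forces every $B_j$ to be binary. ∎

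### B. Proof of Proposition 13

We build the system by appending CI statements, and by requiring equality in inequalities that follow from earlier constraints. Constant terms are always multiplied by $H(B)$. Each use of Steps 1–6 takes a bounded number of fresh variables. We assume $B$ is fair until the last paragraph.

**1) Bits.** The statements $I(G;G')=H(G|G',B)=0$ force $G$ to have at most as many values as $B$. We then call $G$ a *bit*. The condition $\mathrm{TRIPLE}(G,B,G')$ makes it fair. When constructing solutions, we take $G'=G\oplus B$, and keep $B$ independent of all variables other than these sums.

**2) Prescribed biases.** Let $A,A'$ be independent fair bits. Let $C,D$ be bits that are functions of them, with $I(C;D|A)=I(C;D|A')=0$. On each edge of the square of values of $(A,A')$, at most one of $C,D$ changes. So $C,D$ are either independent or indicators of opposite corners. Hence $I(C;D)\le\gamma$, and equality gives $C\sim\mathrm{Bern}(1/4)$ up to relabeling.

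Given a bit $G$, take such a $C$ independent of $G$. Take a bit $G'$ such that each of $G,C,G'$ is a function of the other two. Then $G'\cong G\oplus C$, so

$$H(G')=\mu(H(G)),\qquad \mu(u)=H_b\big(\tfrac14+\tfrac12H_b^{-1}(u)\big).$$

The function $\mu$ is convex on $[0,1]$ by Mrs. Gerber's lemma [17]. It is strictly convex, being analytic on $(0,1)$ and not affine. Equality in a tangent line inequality therefore prescribes any value of $H(G)$ in $(0,1)$.

**3) A geometric variable.** Take bits $V,Q,V'$, each a function of the other two, with entropies $H_b(1/3)$, $1$, $H_b(1/6)$. Their support lies in a parity class or is an antipodal pair, and the entropies exclude the latter. So $V'\cong V\oplus Q$. After relabeling, $(V,Q)$ equals $(1,1),(0,0),(1,0)$ with probabilities $1/2,1/3,1/6$. Require

$$T\cong(T',V)\cong(T'',V),\qquad I(V;T')=H(Q|T'')=I(V;T''|Q)=0.$$

The variable $T'$ pairs each atom of $T$ having $V=1$ with an atom of half its mass having $V=0$. The variable $T''$ pairs each atom having $V=0$ with an atom of half its mass having $(V,Q)=(1,0)$. Only atoms with $Q=1$ are left unpaired by $T''$.

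The atoms thus form infinite chains, each starting at $Q=1$ and with masses proportional to $2^{-t}$. Hence $H(T)\ge2$, with equality exactly when there is one chain. Requiring equality gives $\Pr(T=t)=2^{-t}$ for $t\in\mathbb N$, with $T'\cong\lceil T/2\rceil$ and $T''\cong\lfloor T/2\rfloor$.

**4) Arbitrary functions.** Let $\mathcal A\subseteq\mathbb N$ be infinite with infinite complement. Non-dyadic numbers have unique binary expansions. So a bit that is a function of $T$, and has the entropy of $\mathbf 1\{T\in\mathcal A\}$, is equivalent to this indicator. Step 2 therefore provides all such indicators.

Cut $\mathbb N$ into consecutive intervals of lengths $2,4,8,\ldots$, and let $K_0$ be the index of the interval containing $T$. Its parity $O$ is one of these indicators, and $K_0$ is the common part of $(T',O)$ and $(T'',O)$. A function of both pairs has entropy at most $H(K_0)$, with equality only if it is equivalent to $K_0$. This provides $K_0$.

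Now consider any function $f$ of $K_0$. Name each value by its least preimage, so that $1\le f(k)\le k$. Let $\mathcal A$ contain every $2^{f(k)}$-th point of interval $k$, starting with its first point. Then

$$\Pr(T\in\mathcal A\mid K_0=k)=\frac1{2\,(1-2^{-2^{f(k)}})},$$

which determines $f(k)$. A function $J$ of $K_0$ with $I(\mathbf 1\{T\in\mathcal A\};K_0|J)=0$ must determine $f(K_0)$. Hence $H(J)\ge H(f(K_0))$, and equality gives $J\cong f(K_0)$. Thus every function of $K_0$ is available.

We say that a bit $G$ *separates* two values of such a function $J$ if $H(J|J',G)=0$, where $J'$ merges those two values. This means that $G$ is constant on each of the two events, and differs between them.

**5) Closed constraints.** Let $\mathcal K$ be a countably infinite set containing $0$ and $1$. Define $K$ by mapping the odd values of $K_0$ to $0$, and the even values bijectively onto $\mathcal K\setminus\{0\}$. Put $\pi_k=\Pr(K=k)>0$.

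Let $\mathcal F\subseteq[0,1]^{\mathcal K}$ be closed, with $x_0=0$ and $x_1=1$ on $\mathcal F$. We construct a bit $G$ for which the possible vectors

$$x=(\Pr(G=1|K=k))_{k\in\mathcal K}$$

are exactly the elements of $\mathcal F$.

The set $\mathcal F$ is defined by countably many non-strict polynomial inequalities with integer coefficients. It is thus a projection of the solution set of countably many equations

$$u_0=(1-u_1)u_2+u_1u_3, \tag{6}$$

where each symbol is $0$, $1$, or an unknown in $[0,1]$. Indeed, (6) expresses products, complements, the constant $1/2$ (by $u=1-u$), and averages. The relation $u\le u'$ is expressed by $u=u''u'$. A polynomial inequality compares two averages of monomials, after padding each side with zeros to the same power of two. We identify $x_0,x_1$ with the constants $0,1$.

Assign a list of symbols $(u_0,\ldots,u_4)$ to each value of $K_0$. The even value corresponding to $k$ receives $(x_k,0,0,0,x_k)$. On odd values, $u_4=0$, and $(u_0,\ldots,u_3)$ runs through:

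- the equations describing $\mathcal F$;
- the eight true instances of (6) consisting of constants;
- $(u,0,u,0)$, $(u,1,0,u)$ and $(u,u,0,1)$ for every unknown $u$.

Let $J_a$ be the symbol in position $a$, regarded as a function of $K_0$. Take bits $G_0,\ldots,G_4$ such that $I(G_a;K_0|J_a)=0$ and $G_a$ separates the symbols $0,1$. Label the values of $G_a$ accordingly. Require that $G_1,G_2,G_3$ are independent given $K_0$, and that $G_0$ is a function of $G_1,\ldots,G_4$.

The lists of constants determine this function on all inputs that can occur. On odd values of $K_0$ it is $(1-G_1)G_2+G_1G_3$, and on even values it is $G_4$. The lists in the third item, together with those on even values, show that $\Pr(G_a=1|J_a=u)$ does not depend on the position $a$. These probabilities therefore solve the equations, and $G=G_4$ has $x\in\mathcal F$. Conversely, every solution is realized by drawing $G_1,\ldots,G_4$ independently given $K_0$ with these probabilities.

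**6) Forcing a variable to be constant.** We use the following result of Matúš [12] (see also [13]). Index seven variables by the points of a matroid. Require independent sets to be mutually independent, and each element of a circuit to be a function of the other elements. For the Fano and non-Fano matroids, the variables are then uniform with a common cardinality. The possible cardinalities, including $1$, are exactly the powers of two in the Fano case, and the odd numbers in the non-Fano case.

Let $L,Y$ be variables and $R$ a bit. Write $U\preceq V$ for

$$\exists U':\ I(U;U'|Y)=H(U|V,U',Y)=0.$$

Given each value of $Y$, this bounds the cardinality of $U$ by that of $V$. The bound is also sufficient if $V$ is conditionally uniform and independent of $U$, by modular addition.

Let $\Phi$ and $\Psi$ be members of a Fano tuple and a non-Fano tuple, conditionally on $Y$. Require

$$L\preceq\Phi\preceq\Psi\preceq(\Phi,R). \tag{7}$$

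If $R$ is constant given $Y=y$, then $\Phi$ and $\Psi$ have the same conditional cardinality, which must be $1$. So $L$ is constant given $Y=y$.

Conversely, suppose that given each $y$, either $L$ is constant or $R$ is fair. Use cardinality $1$ in the first case. In the second, use $2^a$ and $2^a+1$, with $a\ge1$ least such that $2^a$ bounds the conditional cardinality of $L$. The new variables have finite entropy if the logarithm of that cardinality has finite mean.

**7) Choosing $\mathcal F$.** Let the $X_j$ take values in $\mathbb N$. A *query* is an element $a\in(\mathbb N\cup\{\bot,*\})^n$. For a distribution $p$ of $X^n$, let $p[a]$ be the probability that $X_j=a_j$ for all $j$ with $a_j\ne*$. This is zero if some $a_j=\bot$.

The distributions of $(X^n,U^l)$ satisfying the inequalities of $P$ form a nonempty Borel set. A nonempty Borel image of a Borel set in a Polish space is a continuous image of $\mathbb N^{\mathbb N}$ [18, Section 14]. Hence the vectors $(p[a])_a$ with $p$ satisfying $P$ form the range of a continuous map $f$ on $\mathbb N^{\mathbb N}$.

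Put $w(\alpha)_{i,b}=2^{-i}\mathbf 1\{\alpha_i=b\}$, and let $\mathcal F_0$ be the closure of $\{(f(\alpha),w(\alpha))\}$ in the product topology. Every point $((x_a),w)$ of $\mathcal F_0$ has $\sum w\le1$. If $\sum w=1$, then every row of $w$ is nonzero, so the approximating sequences $\alpha$ converge. In this case $(x_a)=(p[a])$ for some $p$ satisfying $P$.

For $b\in\mathbb N$, write $x_{j,b}$ for the coordinate of the query with $b$ in position $j$ and $*$ elsewhere. List all the numbers $-x_{j,b}\log x_{j,b}$ and $w_{i,b}$ as $(t_k)_{k\in\mathcal D}$. Let $\mathcal K$ be the disjoint union of the queries, $\mathcal D$ and $\{0,1,2,3,4\}$. This fixes $K$ and $\pi$.

Let $Q_j$ be the $j$-th entry of $K$ if $K$ is a query, and $\bot$ otherwise. Define

$$\rho_{j,b}=\Pr(Q_j=b),\qquad \varphi_j(u)=H_b(\rho_{j,*}+u)-H_b(\rho_{j,*}),$$

$$\eta(N)=(1-1/N)\log(N-1)=\log N-H_b(1/N).$$

For $k=3,4$, let $K_k$ be $K$ with the values $0,k$ merged. Since $x_0=0$, we have $I(G;K|K_k)=\psi_k(x_k)$ for a continuous function $\psi_k$ with $\psi_k(0)=0<\psi_k(1)$. Fix $\epsilon>0$ with $\epsilon(n+2)\le\min_k\psi_k(1)$.

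Let $\mathcal F$ consist of the $x$ with $x_0=0$ and $x_1=x_2=1$ for which some $w$ satisfies the following:

- $((x_a),w)\in\mathcal F_0$;
- for $k\in\mathcal D$, the number $N_k=1/x_k$ is an integer at least $2$, and $0\le t_k-\pi_k\eta(N_k)\le2\pi_k$;
- $\psi_3(x_3)=\epsilon y_3$ and $\psi_4(x_4)=\epsilon y_4$, where

$$y_3=\sum_j\Big(H_b(\rho_{j,*})+\sum_{b\in\mathbb N}x_{j,b}\,\varphi_j(\rho_{j,b})\Big),\qquad y_4=\sum_{k\in\mathcal D}\big(t_k-\pi_k\eta(N_k)\big).$$

Each $N_k$ has finitely many possible values, since $t_k\le1$. Both series converge uniformly, the first because $\varphi_j$ is Lipschitz near $0$. So $\mathcal F$ is a projection of a compact set, and Step 5 provides a bit $G$ for it. Note that $y_3$ and $y_4$ now equal linear functionals of the entropic vector.

**8) Reading $X^n$.** Require $I(X^n;K)=0$. Take bits $E_j$ with $H(E_j|Q_j,X_j)=0$, such that $E_j$ separates the values $\bot,*$ of $Q_j$. Label $E_j$ to be $0$ on $\bot$ and $1$ on $*$.

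Take a further bit that is a function of $E^n$, is a function of $(G,\mathbf 1\{K\text{ is a query}\})$, and separates the queries $(\bot,\ldots,\bot)$ and $(*,\ldots,*)$. On queries, it equals $G$ up to relabeling. Its truth table is determined by the queries in $\{\bot,*\}^n$. Hence $G=E_1\cdots E_n$ whenever $K$ is a query.

Let $\mathcal A_j$ be the set of $b\in\mathbb N$ for which $Q_j=b$ gives $E_j=1$. It is a function of $X_j$, and $\Pr(b\in\mathcal A_j)=x_{j,b}$. The function $\varphi_j$ is strictly concave with $\varphi_j(0)=0$, and hence strictly subadditive. Therefore

$$\sum_jH(E_j|X_j)=\sum_j\Big(H_b(\rho_{j,*})+\mathbb E\,\varphi_j\Big(\sum_{b\in\mathcal A_j}\rho_{j,b}\Big)\Big)\le y_3. \tag{8}$$

Require equality, so that $|\mathcal A_j|\le1$. Let $\hat X_j$ be the element of $\mathcal A_j$, or $0$ if there is none. Then $\Pr(\hat X_j=b)=x_{j,b}$ for $b\in\mathbb N$, and $\Pr(\hat X^n=a)=x_a$ for $a\in\mathbb N^n$.

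**9) The final inequality.** Let $S=\mathbf 1\{K\in\mathcal D\cup\{2\}\}$. Take a bit $R$ with $I(R;K|G,S)=0$ that separates the values $0,1$ of $K$, and also the values $0,2$. The values $K=0,1,2$ give $(G,S)=(0,0),(1,0),(1,1)$. So $R$ is constant given $(K,G)$, except possibly when $K\in\mathcal D$ and $G=0$.

Take $L$ uniform given $K$, using TRIPLE conditionally, and impose (7) with $Y=(K,G)$. Given $K=k\in\mathcal D$, the variable $L$ is constant on the event $G=1$, which has probability $1/N_k$. So $L$ has at most $N_k$ values, and at most $N_k-1$ on the event $G=0$. It follows that $H(L|K,G)\le\sum_{k\in\mathcal D}\pi_k\eta(N_k)$, and

$$H(L|K,G)+y_4\ \le\ \sum_{k\in\mathcal D}t_k\ \le\ \sum_jH(\hat X_j)+\sum w\ \le\ \sum_jH(X_j)+1. \tag{9}$$

Require the two ends to be equal. Then $\sum w=1$, so $\hat X^n$ satisfies $P$ by Step 7. Also $H(\hat X_j)=H(X_j)<\infty$, so $\hat X_j\cong X_j$. Hence $X^n$ satisfies $P$.

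Conversely, let $X^n\sim p$ satisfy $P$. Choose $\alpha$ with $f(\alpha)=(p[a])$, and set $((x_a),w)=(f(\alpha),w(\alpha))$. Suitable integers $N_k$ exist, because $\eta(2)=0$ and $\eta$ tends to infinity in steps smaller than $2$. We have $y_3\in[0,n]$ and $y_4\in[0,2]$, so suitable $x_3,x_4$ exist as well. This gives $x\in\mathcal F$.

Draw $K$ independently of $X^n$, and put $E_j=\mathbf 1\{Q_j\in\{X_j,*\}\}$. On queries, let $G=E_1\cdots E_n$. For $K=k\in\mathcal D$, let $L$ be uniform on $[N_k]$ and $G=\mathbf 1\{L=1\}$. For the five remaining values $k$, draw $G$ with mean $x_k$. Let $L$ be constant when $K\notin\mathcal D$. Let $R$ be a fresh fair bit when $K\in\mathcal D$ and $G=0$, and let $R=G$ otherwise. Equality holds in (8) and (9). The variables of Steps 1–6 can be added as described there. All entropies are finite, because

$$\sum_{k\in\mathcal D}\pi_k\log N_k\le\sum_{k\in\mathcal D}t_k+1<\infty.$$

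Finally, suppose $B$ is constant. All bits are then constant, and all constant terms vanish. The inequality in Step 3 reads $H(T)\ge0$, and equality makes $T$ and all its functions constant. By (7), $L$ is constant. Inequality (9) reads $\sum_jH(X_j)\ge0$, and every other imposed inequality reads $0\ge0$. So the system is tight, and its solutions with $B$ constant have $X^n$ constant. Steps 1–6 were used $O(n)$ times in total. ∎
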